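# Harmless disagreement in slow persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast must evidence arrive if a difference of opinion is not to obstruct its production? I study this question in the slow-persuasion model of Escudé and Sinander, with a real-valued state, common expected-utility preferences and different priors. The *critical speed* is the least speed at which the sender is willing to provide full information in every decision problem. With two states it has a closed form, and every non-trivial problem has this same threshold. Suppose instead that the priors have full support on the line, with a ratio bounded away from zero and infinity. Then the critical speed is finite if and only if that ratio extends to a bounded holomorphic function on a strip. As the disagreement is diluted, the critical speed converges to an explicit limit determined by the width of the strip. For two-action problems whose payoff changes sign at most $j$ times, a continuous ratio needs exactly $j$ bounded weak derivatives.

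## 1 Introduction

People who want the same things may still withhold evidence from each other. Take a research agency and a regulator who agree on the right policy in each state of the world, but not on which states are likely. If the agency could reveal the state at once, it would. If research is slow, then the regulator will act for years on partial evidence, read in the light of a prior that the agency thinks mistaken. The agency may prefer to stop while the regulator's policy happens to suit it.

Escudé and Sinander (2023) identified this effect. A sender controls the pace of a public Brownian signal about a binary state, up to a maximum speed $\bar\lambda$, and a decision-maker acts at every instant. For fixed preferences and distinct priors, they show that information is withheld when $\bar\lambda$ is small enough, and is nearly complete when $\bar\lambda$ is large enough.

This paper asks which disagreements a given speed can overcome. Call a disagreement *harmless* at speed $\bar\lambda$ if the sender is willing to provide full information whatever the players' common expected-utility preferences. Let $\lambda^\star$ be the least such speed. I allow the state to be any real number. Below, $r$ is the sender's discount rate, $\sigma$ is the signal's noise, and $k$ is the ratio of the sender's prior to the decision-maker's.

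With two states, and priors whose log-odds differ by $\delta$,
$$\lambda^\star=8r\sigma^2\sinh^2(\delta/2).$$
Every decision problem in which information matters has this same threshold, whatever the stakes or the number of actions (Proposition 1).

One might expect a similar formula in general, with $\delta$ replaced by a distance between the priors. What matters instead is the *analyticity* of $k$. If the set of states has an accumulation point, then harmlessness forces $k$ to extend holomorphically, with positive real part, to the complex strip of half-width $\sigma\sqrt{2r/\bar\lambda}$ (Theorem 1). For example, let one prior be uniform on $[0,1]$ and let the other have density proportional to $1+\varepsilon\theta$. Then no speed is enough, however small $\varepsilon>0$ may be.

There is a converse when the priors have full support on the line and $\log k$ is bounded (Theorem 2). The critical speed is then finite exactly when $k$ has a bounded holomorphic extension to some strip. As the sender's prior is mixed towards the decision-maker's, the critical speed decreases to $2r\sigma^2/\rho_0^2$, where $\rho_0$ is the supremum of the half-widths of such strips. This limit need not be zero.

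Simple decisions demand less. In the same setting, with $k$ continuous, consider two-action problems whose payoff difference changes sign at most $j$ times. Some speed suffices for all of them if and only if $k$ has a bounded $j$th weak derivative (Theorem 3). For $j=1$, I give explicit bounds whose ratio tends to one as the disagreement vanishes (Proposition 2). With finitely many states, a disagreement of size $\varepsilon$ requires a speed of order $\varepsilon^{2/j}$, where $j$ is the degree of the polynomial that interpolates $k$ (Proposition 3).

The positive results all come from a *postponement principle*. The decision-maker could ignore the evidence until some stopping time, and only then start her plan from the beginning. She does not gain by doing so, and this inequality says precisely that a sender with a certain different prior values information.

### 1.1 Related literature

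The closest work is Escudé and Sinander (2023, §6), which builds on Kamenica and Gentzkow (2011) and Alonso and Câmara (2016). Their Proposition 5 shows, for two states and single-crossing preferences, that full information fails at sufficiently low speeds. It does not locate the threshold. Proposition 1 below does so for expected utility, and the other results allow more states. Control over the continuation of public evidence is also studied by Brocas and Carrillo (2007), Henry and Ottaviani (2019) and Urgun and Whitmeyer (2025), with two states and a common prior. The reduction to stopping in Lemma 1 is in the spirit of the last paper and of Escudé and Sinander's Corollary 1.

Morris and Shin (1997) give a necessary and sufficient condition for a static experiment to benefit a mistaken decision-maker in every decision problem. Lemma 1 turns harmlessness into a property of this kind, for a Brownian motion observed until an exponential time. My contribution is to determine which pairs of priors have it. Whitmeyer (2023) requires every improvement in information to be beneficial, and finds that little besides Bayes's rule qualifies.

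The link between analyticity and sampling with exponential tails is due to Nacu and Peres (2005), for the problem of simulating one coin with another. Lemma 3(b), and the passage from a bounded estimator to a holomorphic function in Theorem 1, are Gaussian counterparts of the two directions of their theorem. The new step is to derive such estimators from the sender's incentives, and conversely. The postponement argument is a relative of the restart interpretation of the Gittins index (Katehakis and Veinott, 1987).

### 1.2 Roadmap

The model is in §2 and the postponement principle in §3. I treat two states in §4, a continuum of states in §5, simple decision problems in §6 and finitely many states in §7.

## 2 Model

### 2.1 State and payoffs

The state is $\theta\in\mathbf R$. The sender has prior $p$ and the decision-maker has prior $q$. The priors are commonly known and mutually absolutely continuous, with ratio $k:=\mathrm dp/\mathrm dq$. Their support $\Theta$ has at least two points. The size of the disagreement is
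$$\delta:=\log(\bar k/\underline k)\in[0,\infty],$$
where $\bar k$ and $\underline k$ are the essential supremum and infimum of $k$.

A *decision problem* is a finite action set $\mathcal A$ and a bounded measurable payoff $f:\mathcal A\times\mathbf R\to\mathbf R$, shared by both players. The *two-action problem* $x$ has $\mathcal A=\{0,1\}$ and $f(a,\theta)=a\,x(\theta)$. The sender discounts flow payoffs at rate $r>0$.

### 2.2 Information provision

Evidence of total precision $s$ is summarised by $Z_s=\theta s+B_s$, where $B$ is a standard Brownian motion. Write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\theta$, whether or not $\theta\in\Theta$. Stopping times refer to the right-continuous filtration of $Z$, and may be infinite.

A strategy of the sender is a family $(s_t)_{t\ge0}$ of stopping times of the form $s_t=\sigma^{-2}\int_0^t\lambda_{t'}\,\mathrm dt'$, with $\lambda_t\in[0,\bar\lambda]$. By date $t$, both players have seen $Z$ up to $s_t$. This is Escudé and Sinander's technology, since $X_t:=\sigma^2Z_{s_t}$ satisfies
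$$\mathrm dX_t=\theta\lambda_t\,\mathrm dt+\sigma\sqrt{\lambda_t}\,\mathrm d\widetilde B_t.$$
A strategy *provides full information* iff $s_t\to\infty$ a.s. *Full tilt* is the strategy $\lambda_t\equiv\bar\lambda$. To *halt at* a stopping time $\tau$ is to use $s_t=(\bar\lambda t/\sigma^2)\wedge\tau$.

When $Z_s=z$, the likelihood of $\theta$ relative to $0$ is $L_\theta(s,z):=\exp(\theta z-\theta^2s/2)$. As in Escudé and Sinander's Markov perfect equilibria, the decision-maker is *myopic*: she uses a measurable rule $A(s,z)$ that maximises $\int f(a,\theta)L_\theta(s,z)\,q(\mathrm d\theta)$ over $a$.

### 2.3 The critical speed

**Definition 1.** The disagreement is *harmless* at speed $\bar\lambda$ iff in every decision problem, against every myopic strategy, the sender has a best reply that provides full information.

The parameters matter only through
$$b:=\sigma\sqrt{2r/\bar\lambda}\qquad\text{and}\qquad\alpha:=b^2/2.$$
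At full tilt, $\alpha$ is the discount rate per unit of precision. Let $S$ be an independent exponential variable with rate $\alpha$. The *gain function* of a problem $f$ and myopic strategy $A$ is
$$g(\theta):=\mathbf E_\theta f\big(A(S,Z_S),\theta\big)-f\big(A(0,0),\theta\big).$$
It is the advantage, in state $\theta$, of full tilt over providing no information.

**Lemma 1.**

(a) Given a problem and a myopic strategy, some best reply provides full information iff no halting rule is strictly better than full tilt.

(b) The disagreement is harmless iff $\int kg\,\mathrm dq\ge0$ for every gain function $g$.

(c) There is a *critical speed* $\lambda^\star\in[0,\infty]$ such that the disagreement is harmless at $\bar\lambda>0$ iff $\bar\lambda\ge\lambda^\star$.

Parts (b) and (c) also hold within any class of problems that is closed under multiplying payoffs by bounded positive functions of $\theta$.

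The proof is in Appendix A. To describe small disagreements, write $\lambda^\star(\varepsilon)$ for the critical speed when $p$ is replaced by $(1-\varepsilon)q+\varepsilon p$, where $\varepsilon\in(0,1]$. The ratio of the priors is then $k_\varepsilon:=1-\varepsilon+\varepsilon k$.

## 3 The postponement principle

Call a bounded measurable $w:\mathbf R\to\mathbf R$ *safe* (at $b$) iff $\int wg\,\mathrm dq\ge0$ for every prior $q$ and every gain function $g$ arising under $q$. Sums, non-negative multiples and mixtures of safe functions are safe. If $k$ agrees a.e. with a safe function, then the disagreement is harmless.

**Lemma 2 (postponement).** For every stopping time $\tau$, the function $w_\tau(\theta):=1-\mathbf E_\theta e^{-\alpha\tau}$ is safe.

*Proof.* Consider the rule that takes action $A(0,0)$ while $s\le\tau$, and action $A(s-\tau,Z_s-Z_\tau)$ afterwards. By the strong Markov property and the memorylessness of $S$, its advantage over $A(0,0)$ in state $\theta$ is
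$$\mathbf P_\theta(\tau<S)\,g(\theta)=(1-w_\tau(\theta))\,g(\theta).$$
Under the prior $q$, no rule does better than the myopic one. Hence $\int(1-w_\tau)g\,\mathrm dq\le\int g\,\mathrm dq$. ∎

Taking $\tau=\infty$ shows that non-negative constants are safe. For another example, fix $c\in\mathbf R$ and let
$$\omega_c^\pm(\theta):=\sqrt{(\theta-c)^2+b^2}\pm(\theta-c)=b\exp\Big(\pm\operatorname{arsinh}\frac{\theta-c}{b}\Big).$$
If $\tau$ is the first time that $Z_s-cs$ hits $\mp\eta$, where $\eta>0$, then the standard first-passage formula reads
$$\mathbf E_\theta e^{-\alpha\tau}=e^{-\eta\,\omega_c^\pm(\theta)}.\tag{1}$$
Thus $w_\tau/\eta$ increases to $\omega_c^\pm$ as $\eta\downarrow0$. By monotone convergence, the positive and negative parts of every gain function satisfy
$$\int\omega\,g^+\,\mathrm dq\ \ge\ \int\omega\,g^-\,\mathrm dq\qquad\text{for }\omega\in\{\omega_c^+,\omega_c^-\}.\tag{2}$$

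## 4 Two states

With two states, $\delta$ is the gap between the players' prior log-odds.

**Proposition 1 (two states).** Let $\Theta=\{0,1\}$. Fix any decision problem in which no action is optimal in both states, and any myopic strategy. The sender has a best reply that provides full information iff
$$\bar\lambda\ \ge\ 8r\sigma^2\sinh^2(\delta/2).$$

*Proof.* By symmetry, assume $k(1)\ge k(0)$. Write $\omega_\theta:=\omega^+_{1/2}(\theta)$. Since $\omega_1/\omega_0=\exp(2\operatorname{arsinh}\frac1{2b})$, the displayed inequality is equivalent to $e^\delta\le\omega_1/\omega_0$. If it holds, then $k$ is a non-negative combination of $1$ and $\omega^+_{1/2}$ on $\Theta$. The disagreement is therefore harmless by (2).

Suppose that it fails. The log-likelihood ratio is $Y_s=Z_s-s/2$. Outside a finite set of values, it determines the myopic action up to payoff-equivalence. Above some $\bar y$, that action is a fixed $\bar a$, which is optimal in state $1$. Consider a history with $Y=y>\bar y$. Nothing changes until $Y$ falls to $\bar y$. So by (1), the gain in state $\theta$ from continuing at full tilt is $g_\theta(y)=c_\theta e^{-\omega_\theta y}$ for a constant $c_\theta$.

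Let $(\mu_0,\mu_1)$ be the decision-maker's posterior at this history. She could behave as though $Y$ stood at any $y'>\bar y$, so $\mu_0g_0(y')+\mu_1g_1(y')$ is maximised at $y'=y$. The maximum is strictly positive, because $\bar a$ is not optimal in state $0$. Hence at $y$,
$$\omega_0\mu_0g_0+\omega_1\mu_1g_1=0\qquad\text{and}\qquad\mu_0g_0+\mu_1g_1>0.$$
Since $\omega_1>\omega_0$, it follows that $g_1<0$. The sender's expected gain is a positive multiple of
$$\mu_0g_0+e^\delta\mu_1g_1=\mu_1g_1\,(e^\delta-\omega_1/\omega_0)<0.$$
Halting as soon as $Y\ge\bar y+1$ is thus strictly better than full tilt, and Lemma 1(a) applies. ∎

**Example.** Escudé and Sinander's two-action example has priors $1/2$ and $1/5$, so $e^\delta=4$ and the threshold is $\frac92r\sigma^2$. It would be the same for any other non-trivial problem.

## 5 A continuum of states

Write $\mathbb S_\beta:=\{\zeta\in\mathbf C:|\operatorname{Im}\zeta|<\beta\}$. An *extension* of $k$ to $\mathbb S_\beta$ is a holomorphic function on $\mathbb S_\beta$ that equals $k$ $q$-a.e.

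Abbreviate $L_\zeta:=L_\zeta(S,Z_S)$, allowing $\zeta$ to be complex. Since $|L_{\theta+iy}|=L_\theta\,e^{y^2S/2}$,
$$\mathbf E_0|L_{\theta+iy}|=\frac{b^2}{b^2-y^2}\qquad\text{for }|y|<b.\tag{3}$$
For $q$-integrable $x$, let $\langle x\rangle:=\int x(\theta)L_\theta\,q(\mathrm d\theta)$. Under $\mathbf P_0$, this random variable has mean $\int x\,\mathrm dq$.

### 5.1 The necessity of analyticity

**Theorem 1 (analyticity).** Suppose that $\Theta$ has an accumulation point in $\mathbf R$. If the disagreement is harmless at speed $\bar\lambda$, even just in two-action problems, then $k$ has an extension to $\mathbb S_b$ with positive real part.

No regularity of $k$ is assumed. The strip runs along the whole real line, even when $\Theta$ is bounded.

*Proof.* In the two-action problem $x$, the gain under the decision-maker's prior is
$$I(x):=\mathbf E_0\langle x\rangle^+-\Big(\int x\,\mathrm dq\Big)^+=\min\big\{\mathbf E_0\langle x\rangle^+,\ \mathbf E_0\langle x\rangle^-\big\}.$$

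*Step 1: $I(e^{-\eta k}x)\le I(x)$ for every bounded $x$ and every $\eta>0$.*

Let $x_\eta:=e^{-\eta k}x$, and let $g_\eta$ be a gain function of this problem. The two terms of $I(x_\eta)$ are
$$\max_A\int x_\eta(\theta)\,\mathbf E_\theta A(S,Z_S)\,q(\mathrm d\theta)\qquad\text{and}\qquad\max_{a\in\{0,1\}}a\int x_\eta\,\mathrm dq,$$
and a myopic strategy attains both maxima. Both are Lipschitz in $\eta\ge0$, because $k$ is $q$-integrable. Wherever both are differentiable, the envelope theorem gives
$$\frac{\mathrm d}{\mathrm d\eta}I(x_\eta)=-\int kg_\eta\,\mathrm dq.$$
This is non-positive by Lemma 1(b). Integrating proves the claim.

*Step 2: the functions $e^{-\eta k}$ have uniformly bounded unbiased estimators.*

Choose bounded probability densities $y_0,y_1$ with respect to $q$ that give $\theta$ different means, and that vanish outside a set on which $|\theta|$ and $k$ are bounded. Then $\langle y_0\rangle$ and $\langle y_1\rangle$ are the densities of two laws of $(S,Z_S)$ under which $Z_S$ has different means. So $D:=\mathbf E_0|\langle y_0-y_1\rangle|>0$.

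Fix $\eta>0$ and a bounded $x$. Put $c:=\int e^{-\eta k}x\,\mathrm dq$ and $x^i:=x-c\,e^{\eta k}y_i$ for $i=0,1$. Since $e^{-\eta k}x^i$ has $q$-mean zero,
$$\tfrac12\,\mathbf E_0\big|\langle e^{-\eta k}x\rangle-c\langle y_i\rangle\big|=I(e^{-\eta k}x^i)\le I(x^i)\le\mathbf E_0|\langle x\rangle|.$$
The last inequality holds because $\langle x^i\rangle^+\le\langle x\rangle^+$ if $c\ge0$, and $\langle x^i\rangle^-\le\langle x\rangle^-$ if $c\le0$. Combining $i=0$ and $i=1$ by the triangle inequality yields
$$\Big|\int e^{-\eta k}x\,\mathrm dq\Big|\le\frac4D\,\mathbf E_0|\langle x\rangle|.$$
Thus $\langle x\rangle\mapsto\int e^{-\eta k}x\,\mathrm dq$ is a well-defined bounded linear functional on a subspace of $L^1(\mathbf P_0)$. By the Hahn–Banach theorem, it is represented by a real random variable $\psi_\eta$ with $|\psi_\eta|\le4/D$. As $x$ was arbitrary,
$$e^{-\eta k(\theta)}=\mathbf E_0[\psi_\eta L_\theta]\qquad\text{for $q$-a.e. }\theta.$$

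*Step 3: extension.*

Define $F_\eta(\zeta):=\mathbf E_0[\psi_\eta L_\zeta]$ on $\mathbb S_b$. The map $\zeta\mapsto L_\zeta$ is entire, and (3) together with the mean-value inequality gives it an integrable majorant on each compact subset of $\mathbb S_b$. So $F_\eta$ is holomorphic, and
$$|F_\eta(\theta+iy)|\le\frac4D\cdot\frac{b^2}{b^2-y^2}\qquad\text{for every }\eta>0.\tag{4}$$
For each integer $n\ge1$, we have $F_{n\eta}=F_\eta^{\,n}$ $q$-a.e. The identity extends to $\Theta$ by continuity, and to $\mathbb S_b$ by the identity theorem.

By (4), the powers $F_1^{\,n}=F_n$ are bounded in $n$ at each point, so $|F_1|\le1$. Since $F_1=F_{1/n}^{\,n}$ is not identically zero, any zero of $F_1$ would have a finite order divisible by every $n$. So $F_1$ has no zeros. The branch of $-\log F_1$ that is real on $\mathbf R$ is therefore an extension of $k$. Its real part is non-negative and not identically zero, hence positive by the minimum principle. ∎

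**Examples.** Let $\Theta$ be a compact interval. If $k\propto1+\varepsilon\theta$ with $\varepsilon\ne0$, then the only possible extension vanishes at $-1/\varepsilon$, so $\lambda^\star=\infty$. If $k\propto\theta+\sqrt{\theta^2+\ell^2}$ with $\ell>0$, then the branch points $\pm i\ell$ rule out $b>\ell$, while (2) gives harmlessness at $b=\ell$. Here $\lambda^\star=2r\sigma^2/\ell^2$ exactly, so the strip in Theorem 1 cannot be widened.

### 5.2 Characterisation of the critical speed

Let $\rho$ be the supremum of the $\beta>0$ such that $k$ has an extension to $\mathbb S_\beta$ with positive real part. Define $\rho_0$ likewise using bounded extensions. The supremum of the empty set is $0$, and $1/0=\infty$.

**Theorem 2 (critical speed).** Suppose that $\Theta=\mathbf R$ and $\delta<\infty$.

(a) For an absolute constant $C$,
$$\frac{2r\sigma^2}{\rho^2}\ \le\ \lambda^\star\ \le\ Ce^{2\delta}\,\frac{r\sigma^2}{\rho^2}.$$
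In particular, $\lambda^\star<\infty$ iff $k$ has a bounded extension to some strip.

(b) As $\varepsilon\downarrow0$, $\lambda^\star(\varepsilon)$ decreases to $2r\sigma^2/\rho_0^2$.

For example, if $k\propto2+\arctan(\theta/\ell)$, then $\rho_0=\ell$. However much this disagreement is diluted, it requires a speed of at least $2r\sigma^2/\ell^2$. Any greater speed suffices after enough dilution.

The proof needs a supply of safe functions. Let $\gamma_s$ be the normal density with mean $0$ and variance $1/s$. The following lemma is proved in Appendix B.

**Lemma 3.**

(a) If $0<\underline w\le w\le\bar w$ on $\mathbf R$ and $\alpha s\le\underline w/(4\bar w)$, then $w*\gamma_s-\underline w/2$ is safe.

(b) For each $\kappa\in(0,1)$, there is a constant $C(\kappa)\ge1$ with the following property. If $h$ is holomorphic on $\mathbb S_\beta$, real on $\mathbf R$ and bounded in modulus by $M$, and if $b\le\kappa\beta$, then $C(\kappa)M+h$ is safe.

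Write $C_0:=C(1/2)$.

*Proof of Theorem 2.* The lower bound in (a) is Theorem 1. For the upper bound, take $0<\beta<\rho$ and identify $k$ with its extension. By continuity and full support, $\underline k\le k\le\bar k$ on all of $\mathbf R$. The Herglotz representation on the disc of radius $\beta$ around $\theta$ gives
$$|k(\theta+iy)|\le k(\theta)\,\frac{\beta+|y|}{\beta-|y|}.\tag{5}$$
Hence $|k|\le3\bar k$ on $\mathbb S_{\beta/2}$, and $|k''|\le96\bar k/\beta^2$ on $\mathbb S_{\beta/4}$ by Cauchy's estimate. By Taylor's theorem, $h:=k-k*\gamma_s$ satisfies $|h|\le48\bar k/(\beta^2s)$ on $\mathbb S_{\beta/4}$.

Choose $s:=96C_0e^\delta/\beta^2$, so that $C_0|h|\le\underline k/2$ on $\mathbb S_{\beta/4}$, and write
$$k=\big(k*\gamma_s-\underline k/2\big)+\big(\underline k/2+h\big).$$
If $b^2\le\beta^2e^{-2\delta}/(192C_0)$, then $\alpha s\le e^{-\delta}/4$ and $b\le\beta/8$. Both terms are then safe by Lemma 3. Letting $\beta\uparrow\rho$ proves the bound with $C=384C_0$.

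By (5), $\rho\le\rho_0$. Conversely, a bounded extension has a bounded derivative on thinner strips, and is at least $\underline k$ on $\mathbf R$. It therefore has positive real part on some strip. So $\rho>0$ iff $\rho_0>0$, which completes (a).

For (b), note that $k_{\varepsilon'}$ is a convex combination of $k_\varepsilon$ and $1$ when $\varepsilon'<\varepsilon$. So $\lambda^\star(\varepsilon')\le\lambda^\star(\varepsilon)$. The functions $k_\varepsilon$ and $k$ have the same $\rho_0$, so part (a) and the inequality $\rho\le\rho_0$ give $\lambda^\star(\varepsilon)\ge2r\sigma^2/\rho_0^2$. Finally, if $b<\rho_0$, then $K+k$ is safe for some constant $K$ by Lemma 3(b). So $k_\varepsilon$ is safe whenever $(1-\varepsilon)/\varepsilon\ge K$. ∎

I do not have an exact formula for $\lambda^\star$ for a general undiluted $k$.

## 6 Simple decision problems

Theorem 1 draws on problems whose payoffs may oscillate many times. This section relates the number of oscillations to the smoothness that they demand.

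For $j\ge1$, let $\mathcal D_j$ be the class of two-action problems $x$ with at most $j$ sign changes. That is, there are $m\le j$ and $c_1,\dots,c_m$ such that $x(\theta)\prod_l(\theta-c_l)$ is everywhere non-negative or everywhere non-positive. Thus $\mathcal D_1$ contains the problems in which acting is best above a cutoff, and $\mathcal D_2$ those in which it is best in a middle range. Write $\lambda_j^\star$ for the critical speed of $\mathcal D_j$, so that $\lambda_1^\star\le\lambda_2^\star\le\dots\le\lambda^\star$.

In a two-action problem, $g(\theta)=x(\theta)\,[\mathbf E_\theta A(S,Z_S)-A(0,0)]$, and the bracket has constant sign. So $g(\theta)\prod_l(\theta-c_l)$ has constant sign, too.

Write $\varphi[\theta_0,\dots,\theta_j]$ for the divided difference of a function $\varphi$ of $\theta$. The lower bounds below rest on the following lemma, proved in Appendix C.

**Lemma 4.** Suppose that $k$ is continuous on $\Theta$ and that $\bar\lambda\ge\lambda_j^\star$. Let $\theta_0<\dots<\theta_j$ belong to $\Theta$.

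(a) For either choice of sign,
$$\mathbf E_0\Big[\pm(kL)[\theta_0,\dots,\theta_j]\ \mathbf 1\{\pm L[\theta_0,\dots,\theta_j]<0\}\Big]\le0.$$

(b) If $\theta_j-\theta_0\le b$, then $|k[\theta_0,\dots,\theta_j]|\le K_j\,k(\theta_0)\,b^{-j}$, where $K_j$ depends only on $j$.

### 6.1 Cutoff problems

**Proposition 2 (cutoffs).** Let $k$ be continuous and positive on $\Theta$, and write $\delta(\theta,\theta'):=|\log k(\theta)-\log k(\theta')|$. Then
$$8r\sigma^2\sup\frac{\sinh^2(\delta(\theta,\theta')/2)}{(\theta-\theta')^2}\ \le\ \lambda_1^\star\ \le\ 2r\sigma^2\sup\frac{\sinh^2\delta(\theta,\theta')}{(\theta-\theta')^2},$$
where the suprema are over distinct $\theta,\theta'\in\Theta$.

The bounds differ by a factor of at most $\cosh^2(\delta/2)$. The lower bound is infinite for any two distinct normal priors.

*Proof.* Suppose that $\bar\lambda\ge\lambda_1^\star$, and take $\theta_0<\theta_1$ in $\Theta$, with midpoint $c$. Lemma 4(a) with the plus sign says that
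$$k(\theta_1)\,\mathbf P_{\theta_1}(Z_S<cS)\le k(\theta_0)\,\mathbf P_{\theta_0}(Z_S<cS).$$
Under $\mathbf P_\theta$, the variable $Z_S-cS$ is the difference of independent exponentials with rates $\omega_c^-(\theta)$ and $\omega_c^+(\theta)$. So it is negative with probability $\omega_c^-/(\omega_c^-+\omega_c^+)$. The denominator is the same at $\theta_0$ and $\theta_1$, whence
$$\log\frac{k(\theta_1)}{k(\theta_0)}\le2\operatorname{arsinh}\frac{\theta_1-\theta_0}{2b}.$$
The minus sign gives the same bound for the reciprocal ratio. Rearranging yields the lower bound.

Now let $\bar\lambda$ be at least the upper bound. Then for all $\theta,c\in\Theta$, the ratio $k(\theta)/k(c)$ lies between $\omega_c^-(\theta)/b$ and $\omega_c^+(\theta)/b$. Take a gain function $g$ from $\mathcal D_1$. If $x$ has no sign change, then $g=0$ a.e. Otherwise, $g(\theta)(\theta-c)$ has constant sign on $\Theta$ for some $c$, which may be moved to a nearest point of $\Theta$.

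If that sign is non-negative, put $w:=k(c)\,\omega_c^-/b$. If not, put $w:=k(c)\,\omega_c^+/b$. In either case, $k\ge w$ where $g>0$ and $k\le w$ where $g<0$. So $\int kg\,\mathrm dq\ge0$ by (2). ∎

### 6.2 One derivative per sign change

**Theorem 3 (smoothness).** Suppose that $\Theta=\mathbf R$, that $\delta<\infty$ and that $k$ is continuous. For each $j\ge1$, we have $\lambda_j^\star<\infty$ iff $k$ is $j-1$ times differentiable and $k^{(j-1)}$ is Lipschitz.

So a kink in a Lipschitz $k$ is harmless in cutoff problems once evidence is fast enough. In middle-range problems, it is harmless at no speed.

Let $\|\cdot\|_j$ be the $W^{j,\infty}(\mathbf R)$ norm, which is the largest supremum norm among the weak derivatives of orders $0$ to $j$. The next lemma is proved in Appendix D.

**Lemma 5.** There is a constant $K_j'$ with the following property. Let $\varphi$ be continuous with $\|\varphi\|_j<\infty$, let $m\le j$ and $c_1,\dots,c_m\in\mathbf R$, and fix a sign. Then some $H$, holomorphic on $\mathbb S_1$ and real on $\mathbf R$, satisfies $|H|\le K_j'\|\varphi\|_j$ and
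$$\pm\big(\varphi(y)-H(y)\big)\prod_l(y-c_l)\ge0\qquad\text{for all }y\in\mathbf R.$$

*Proof of Theorem 3.* Suppose that $\lambda_j^\star<\infty$, and fix $\bar\lambda>\lambda_j^\star$. By Lemma 4(b), the $j$th divided differences of $k$ at nearby nodes are bounded by $K_j\bar k\,b^{-j}$. The same is true of every mollification of $k$, whose $j$th derivative is therefore bounded by $j!\,K_j\bar k\,b^{-j}$. Passing to the limit, the $j$th weak derivative of $k$ is bounded. This is the stated condition.

Conversely, suppose that the condition holds. Since $k$ is bounded, $\|k\|_j<\infty$ by the Landau–Kolmogorov inequality. For $\ell\in(0,1]$, put $s:=\ell^{-2}$ and
$$\varphi(y):=(k-k*\gamma_s)(\ell y).$$
Then $\|\varphi\|_\infty\le\ell\|k'\|_\infty$, and $\|\varphi^{(i)}\|_\infty\le2\ell^i\|k^{(i)}\|_\infty$ for $1\le i\le j$. So $\|\varphi\|_j\le2\ell\|k\|_j$. Fix $\ell$ small enough that $C_0K_j'\|\varphi\|_j\le\underline k/2$. Then fix $b\le\ell/2$ small enough that $\alpha s\le e^{-\delta}/4$.

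Let $g$ be any gain function from $\mathcal D_j$. Lemma 5, applied at the points $c_l/\ell$, gives an $H$ such that $[\varphi(\theta/\ell)-H(\theta/\ell)]\,g(\theta)\ge0$ everywhere. Hence
$$\int kg\,\mathrm dq\ \ge\ \int\Big[\big(k*\gamma_s-\underline k/2\big)+\big(\underline k/2+H(\cdot/\ell)\big)\Big]g\,\mathrm dq.$$
Both terms in the bracket are safe by Lemma 3, so the right-hand side is non-negative. ∎

## 7 Finitely many states

With two states, a disagreement of size $\varepsilon$ requires a speed of order $\varepsilon^2$. With a continuum, it may require a speed of order one. Finite state spaces fill in the range between these.

**Proposition 3 (finite states).** Let $\Theta$ be finite and $p\ne q$. Let $j\ge1$ be the least degree of a polynomial that agrees with $k$ on $\Theta$. Then $\lambda^\star<\infty$, and $\lambda^\star(\varepsilon)/\varepsilon^{2/j}$ stays bounded away from $0$ and $\infty$ as $\varepsilon\downarrow0$.

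For generic priors on $n$ states, the order is thus $\varepsilon^{2/(n-1)}$.

*Proof.* Extend $k$ to $\mathbf R$ as $\exp(P(\theta)e^{-\theta^2})$, for a suitable real polynomial $P$. This function is bounded away from $0$ and $\infty$ on $\mathbf R$, and has positive real part on some strip. The proof of Theorem 2(a) shows that it is safe for small $b$. So $\lambda^\star<\infty$.

Let $h$ be the polynomial of degree $j$ that agrees with $k-1$ on $\Theta$. Any $j$th divided difference of $k_\varepsilon=1+\varepsilon h$ equals $\varepsilon$ times the leading coefficient of $h$. By Lemma 4(b), harmlessness requires either $b<\operatorname{diam}\Theta$ or $b=O(\varepsilon^{-1/j})$. This gives the lower bound on $\lambda^\star(\varepsilon)$.

For the upper bound, take $R\ge\max\{1,\max_\Theta|\theta|\}$. Let $P_R$ be the Lagrange interpolant of $y\mapsto h(Ry)e^{y^2}$ at the nodes $\Theta/R\subseteq[-1,1]$. Each derivative of this function is $O(R^j)$ on $[-1,1]$. By Newton's interpolation formula, so are the coefficients of $P_R$. Therefore
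$$H(\zeta):=P_R(\zeta/R)\,e^{-\zeta^2/R^2}$$
agrees with $h$ on $\Theta$ and satisfies $|H|\le KR^j$ on $\mathbb S_R$, with $K$ independent of $R$. For small $\varepsilon$, choose $R:=(C_0K\varepsilon)^{-1/j}$. By Lemma 3(b), $1+\varepsilon H$ is safe at $b=R/2$. So $\lambda^\star(\varepsilon)=O(\varepsilon^{2/j})$. ∎

## Appendices

### A Proof of Lemma 1

Expectations here are under the sender's prior. Let $u(s,z)$ be her posterior expected flow payoff. Halting at $\tau$ yields the normalised payoff $U(\tau):=\mathbf E\,u(S\wedge\tau,Z_{S\wedge\tau})$, and full tilt yields $U(\infty)$.

(a) Fix a strategy $(s_t)$. Its idle time $\iota_t:=t-\sigma^2s_t/\bar\lambda$ is continuous and non-decreasing. For $y>0$, let $\tau_y$ be the value of $s_t$ at $\inf\{t:\iota_t>y\}$, with $\tau_y=\infty$ if there is no such $t$. It is a stopping time, since
$$\{\tau_y<s\}=\{s_{y+\sigma^2s/\bar\lambda}<s\}.$$

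Let $V$ be a further independent exponential variable with rate $r$, and let $T:=\inf\{t:s_t>S\text{ or }\iota_t>V\}$. Given $(\theta,Z)$, the probability that $T\ge t$ is $e^{-\alpha s_t-r\iota_t}=e^{-rt}$. Moreover, $s_T=S\wedge\tau_V$. The strategy's payoff is therefore
$$\mathbf E\,u(s_T,Z_{s_T})=\int_0^\infty re^{-ry}\,U(\tau_y)\,\mathrm dy.$$
So if no halting rule beats full tilt, then full tilt is a best reply, and it provides full information.

Conversely, suppose that $(s_t)$ is a best reply with $s_t\to\infty$ a.s. Then halting at $\tau_y$ is a best reply for a.e. $y$. Since $\tau_y\ge s_y\to\infty$ and $u$ is bounded, $U(\tau_y)\to U(\infty)$ as $y\to\infty$. So full tilt is a best reply.

(b) We have $U(\infty)-U(0)=\int kg\,\mathrm dq$, which gives necessity. For sufficiency, let $\Gamma(s,z)$ be the sender's expected gain from full tilt over halting, at the history $(s,z)$. It is a positive multiple of $\int k\tilde g\,\mathrm dq$, where $\tilde g$ is the gain function of the problem $L_\theta(s,z)f(a,\theta)$ with the myopic strategy $A(s+\cdot,z+\cdot)$. That problem is bounded, because $L_\theta(s,z)\le e^{z^2/(2s)}$ for $s>0$. Hence $\Gamma\ge0$. By the strong Markov property,
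$$U(\infty)-U(\tau)=\mathbf E\big[e^{-\alpha\tau}\,\Gamma(\tau,Z_\tau)\,\mathbf 1\{\tau<\infty\}\big]\ge0.$$

(c) Suppose that the disagreement is harmless at the speed corresponding to $\alpha$. An exponential variable with a rate $\alpha'<\alpha$ is a sum of an independent geometric number of independent copies of $S$. Each added copy raises the expectation of $u$ by an expectation of $\Gamma\ge0$. So the inequality in (b) holds at every higher speed. The set of harmless speeds is also closed in $(0,\infty)$, since $\int kg\,\mathrm dq$ is continuous in $\alpha$ for each problem and myopic strategy.

These arguments modify a problem only by multiplying it by $L_\theta(s,z)$, which proves the last assertion. ∎

### B Proof of Lemma 3

Let $\psi$ be measurable with $0\le\psi\le N$. Consider stopping at precision $s$ with probability $1-\psi(Z_s/s)/N$, and otherwise never. This is a mixture of stopping times. By Lemma 2, $1-e^{-\alpha s}(1-\psi*\gamma_s/N)$ is safe. Rescaling shows that
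$$(e^{\alpha s}-1)N+\psi*\gamma_s\quad\text{is safe.}\tag{6}$$

(a) Apply (6) with $\psi=w-\underline w$ and $N=\bar w$. Since $(e^{\alpha s}-1)\bar w\le2\alpha s\,\bar w\le\underline w/2$, adding a non-negative constant gives the claim.

(b) Fix $\kappa<\kappa_1<\kappa_2<1$, depending only on $\kappa$, and let $\beta_i:=\kappa_i\beta$. The function $\operatorname{Re}h$ is bounded, harmonic and symmetric about $\mathbf R$. The Poisson formula for a strip gives, on $\mathbf R$,
$$h=G*\operatorname{Re}h(\cdot+i\beta_2),\qquad G(y):=\frac1{2\beta_2}\operatorname{sech}\frac{\pi y}{2\beta_2}.$$
The Fourier transform of $G$ is $\operatorname{sech}(\beta_2\xi)$.

The even function $e^{\beta_1|\xi|}\operatorname{sech}(\beta_2\xi)$ and its weak derivative are square-integrable. By Plancherel's theorem and the Cauchy–Schwarz inequality, it is the Fourier transform of a real $J\in L^1$. By scaling, $\|J\|_1$ depends only on $\kappa_1/\kappa_2$. The Cauchy density $\Pi$ with scale $\beta_1$ has transform $e^{-\beta_1|\xi|}$, so $G=\Pi*J$. Hence $h=\Pi*\chi$ for a real function $\chi$ with $|\chi|\le M':=\|J\|_1M$.

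Direct integration shows that $\Pi$ is a mixture of normal densities:
$$\Pi=\int_0^\infty\gamma_s\,\nu(s)\,\mathrm ds,\qquad\nu(s):=\frac{\beta_1e^{-\beta_1^2s/2}}{\sqrt{2\pi s}}.$$
By (6) with $\psi=\chi+M'$ and $N=2M'$, the function $2M'e^{\alpha s}+\chi*\gamma_s$ is safe for each $s$. Integrating against $\nu$ shows that
$$\frac{2M'\beta_1}{\sqrt{\beta_1^2-b^2}}+h$$
is safe. So any $C(\kappa)\ge\max\big\{1,\ 2\|J\|_1\kappa_1/\sqrt{\kappa_1^2-\kappa^2}\big\}$ will do. ∎

### C Proof of Lemma 4

(a) Write $\pm\varphi[\theta_0,\dots,\theta_j]=\sum_i\xi_i\varphi(\theta_i)$. The weights $\xi_i$ are non-zero and sum to zero. Take small disjoint open intervals $N_i\ni\theta_i$, and let
$$x:=\sum_i\xi_i\,\mathbf 1_{N_i}/q(N_i).$$
This problem belongs to $\mathcal D_j$. Let the decision-maker take action $1$ whenever it is weakly optimal. She does so at the prior, so Lemma 1(b) gives
$$0\le\int kg\,\mathrm dq=-\mathbf E_0\big[\langle kx\rangle\,\mathbf 1\{\langle x\rangle<0\}\big].$$
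As the intervals shrink, $\langle x\rangle\to\sum_i\xi_iL_{\theta_i}$ and $\langle kx\rangle\to\sum_i\xi_ik(\theta_i)L_{\theta_i}$ in $L^1(\mathbf P_0)$. The first limit is a.s. non-zero, since given $S$ it is a non-trivial exponential sum in $Z_S$. So the indicators converge in probability, and the inequality passes to the limit.

(b) The Leibniz rule for divided differences reads
$$(kL)[\theta_0,\dots,\theta_j]=\sum_{i=0}^jk[\theta_0,\dots,\theta_i]\,L[\theta_i,\dots,\theta_j].$$
Apply (a) with the sign of $k[\theta_0,\dots,\theta_j]$, and isolate the term $i=j$. This gives
$$\big|k[\theta_0,\dots,\theta_j]\big|\;\mathbf P_{\theta_j}\big(\pm L[\theta_0,\dots,\theta_j]<0\big)\ \le\ \sum_{i<j}\big|k[\theta_0,\dots,\theta_i]\big|\;\mathbf E_0\big|L[\theta_i,\dots,\theta_j]\big|.\tag{7}$$
A divided difference of $L$ of order $m$ is an average of $\partial_\theta^mL_\theta/m!$ over real $\theta$. Cauchy's formula on circles of radius $b/2$, together with (3), therefore yields
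$$\mathbf E_0\big|L[\theta_i,\dots,\theta_j]\big|\le\tfrac43\,(2/b)^{j-i}.$$

The probability in (7) is bounded below by a positive constant that depends only on $j$. To see this, translate and rescale the state so that $\theta_j=0$ and $b=1$, which leaves the probability unchanged. The other nodes then range over the compact set $[-1,0]^j$, if repeated nodes are allowed. For any such nodes, $L[\theta_0,\dots,\theta_j]$ has $\mathbf P_0$-mean zero. It is not a.s. zero, because the functions $z^me^{\theta z}$ are linearly independent. So it takes each sign with positive probability. These probabilities are lower semi-continuous in the nodes by Fatou's lemma, and hence have a positive minimum.

Since $\mathcal D_i\subseteq\mathcal D_j$ for $i<j$, the claim follows from (7) by induction on $j$, starting from $k[\theta_0]=k(\theta_0)$. ∎

### D Proof of Lemma 5

Let $T_l(y):=\tanh(y-c_l)$. These functions are holomorphic on $\mathbb S_1$, and bounded there uniformly in $c_l$. Define $\varphi_0:=\varphi$ and
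$$\varphi_l(y):=\frac{\varphi_{l-1}(y)-\varphi_{l-1}(c_l)}{T_l(y)},\qquad l=1,\dots,m.$$
Then $\|\varphi_l\|_{j-l}\le K\|\varphi_{l-1}\|_{j-l+1}$, with $K$ depending only on $j$. Where $|y-c_l|\ge1$, this holds because $1/T_l$ has bounded derivatives. Where $|y-c_l|\le2$, it follows from
$$\varphi_l(y)=\frac{y-c_l}{T_l(y)}\int_0^1\varphi_{l-1}'\big(c_l+v(y-c_l)\big)\,\mathrm dv.$$
Define $\varphi_l(c_l)$ by continuity if $l<j$, and as $0$ if $l=j$. Each $\varphi_l$ is then bounded everywhere by a constant multiple of $\|\varphi\|_j$.

Unwinding the definitions gives
$$\varphi=\sum_{l=1}^m\varphi_{l-1}(c_l)\,T_1\cdots T_{l-1}+\varphi_m\,T_1\cdots T_m\qquad\text{on }\mathbf R.$$
Let $H$ be the right-hand side with the function $\varphi_m$ replaced by the constant $\mp\sup|\varphi_m|$. Then $H$ is holomorphic on $\mathbb S_1$, real on $\mathbf R$ and bounded as required. Finally,
$$\pm(\varphi-H)=\big(\sup|\varphi_m|\pm\varphi_m\big)\,T_1\cdots T_m,$$
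which weakly shares the sign of $\prod_l(y-c_l)$. ∎
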